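# Topological Dimension Determines How Well One Can Plan with an Operator World Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator world model estimates the transfer operator of a Markov decision process between two reproducing kernel Hilbert spaces. We ask how much return is lost by planning with a model of Hilbert–Schmidt error $\varepsilon$ when the feature maps may be chosen freely. The answer depends only on the covering dimension of the compact state space $\mathcal X$. For $0<\theta\le1$, continuous feature maps guaranteeing a loss $O(\varepsilon^\theta)$ exist if and only if $\dim\mathcal X<1+2/\theta$. The lower bound holds for every planner. The upper bound is attained by policy mirror descent, stopped early, with kernels that we construct on every finite-dimensional compact metric space. In particular, a loss linear in the model error is possible exactly in dimension at most two. These are also exactly the spaces carrying a universal kernel whose Hilbert space is closed under pointwise maximum.

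## 1. Introduction

Model-based reinforcement learning (RL) first estimates the dynamics of an environment and then optimizes a policy against the estimate. Conditional mean embeddings (CMEs) reduce the first step to ridge regression [2], with known learning rates in Hilbert–Schmidt norm [3, 4]. Novelli, Pratticò, Pontil and Ciliberto [1] combined these world models with Policy Mirror Descent (PMD) in an algorithm called POWR. Their analysis requires each policy to be *compatible* with the two function spaces of the model, and they show that Sobolev spaces are compatible with every PMD iterate. They close by asking whether other feature maps, possibly learned ones, could play this role.

This question has a quantitative side. A Hilbert–Schmidt error acts on a value function through its Hilbert norm. Compatibility makes that norm finite at each iteration, but the optimal value function is a maximum over actions and usually has kinks, so the norms may diverge along PMD. The effect is not visible in [1, Lemma 8], whose proof uses the uniform norm of the value function where the Cauchy–Schwarz inequality gives its Hilbert norm. One might hope that a better representation removes it. We therefore ask: *over all continuous feature maps, what is the best rate at which the accuracy of a world model converts into the quality of a policy?*

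Earlier analyses of RL in continuous spaces typically handle the maximum by assumption. They require optimistic value functions to lie in a ball of a reproducing kernel Hilbert space (RKHS) [5], control the Bellman backups of all bounded functions [6, 7], or assume that the optimality operator preserves smoothness [8]. Lower bounds such as those of [7, 9] concern a given kernel. In functional analysis, Steinwart [10] and Schölpple and Steinwart [11] showed that various classical function spaces fit in no RKHS with a bounded kernel. Ridge functions are also known to be hard to approximate by linear spaces [12]. These obstructions refer to a fixed metric or fixed coordinates, which representation learning is free to change. In the positive direction, a theorem of Bourdaud and Meyer [13] implies that some Sobolev RKHSs on the line and the plane are closed under maximum. To our knowledge, the optimization over all feature maps has not been considered.

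**Contributions.** We prove: *i)* a lower bound on the loss of every planner, for all continuous feature maps, in terms of covering dimension; *ii)* the existence, on every finite-dimensional compact metric space, of PMD-compatible kernels with the optimal range of growth exponents; *iii)* a matching last-iterate guarantee for POWR, with no positivity or contractivity assumption on the learned model; *iv)* a characterization of the compact metric spaces that carry a point-separating RKHS closed under maximum.

## 2. Problem Formulation and Policy Mirror Descent

Let $\mathcal X$ be a nonempty compact metric space and $\mathcal A$ a finite set with $|\mathcal A|\ge2$. Fix a discount $\gamma\in(0,1)$ and an initial distribution $\nu$. The *covering dimension* $\dim\mathcal X$ is the least $d$ such that $\mathcal X$ has arbitrarily fine open covers in which no point lies in more than $d+1$ sets. It equals the usual dimension for manifolds, and it may be infinite.

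A Markov decision process (MDP) consists of a transition kernel $\tau$ and a bounded reward $r\ge0$. As in [1], set
$$(\mathsf Tf)(x,a)=\int f\,d\tau(\cdot|x,a),\qquad(\mathsf P_\pi g)(x)=\sum_a\pi(a|x)g(x,a).$$
A policy $\pi$ has $q_\pi=(\mathsf{Id}-\gamma\mathsf T\mathsf P_\pi)^{-1}r$, $v_\pi=\mathsf P_\pi q_\pi$ and $J(\pi)=\int v_\pi\,d\nu$. A star denotes optimal quantities.

**Representations.** An RKHS on $\mathcal X$ is *admissible* if its kernel is continuous, it contains the constants, and it separates points. A *representation* is a pair $(\mathcal H,\mathcal F)$, where $\mathcal H$ is admissible and $\mathcal F$ is any RKHS on $\mathcal X$ with a continuous kernel. We write $\mathcal G=\mathbb R^{|\mathcal A|}\otimes\mathcal H$. The separable spaces of [1] correspond to $\mathcal F=\mathcal H\otimes\mathcal H$.

An MDP is *well-specified* if $r\in\mathcal G$ and $\mathsf T|_{\mathcal F}\in\mathsf{HS}(\mathcal F,\mathcal G)$. Let $\mathcal M_B$ be the class for which both norms are at most $B$. A policy is *compatible* if $\mathsf P_\pi:\mathcal G\to\mathcal F$ is bounded.

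A *world model* is any pair $(\hat{\mathsf T},\hat r)\in\mathsf{HS}(\mathcal F,\mathcal G)\times\mathcal G$. It is *$\varepsilon$-accurate* if $\|\hat{\mathsf T}-\mathsf T|_{\mathcal F}\|_{\mathsf{HS}}\le\varepsilon$ and $\|\hat r-r\|_{\mathcal G}\le\varepsilon$. A *planner* is any map from world models to policies.

**Definition 1 (Planning exponent).** Let
$$\omega_B(\varepsilon)=\inf_{\text{planners }\hat\pi}\ \sup\ \big[J_*-J(\hat\pi(\hat{\mathsf T},\hat r))\big],$$
where the supremum runs over the MDPs in $\mathcal M_B$ and their $\varepsilon$-accurate models. A representation *has exponent $\theta$* if $\omega_B(\varepsilon)=O(\varepsilon^\theta)$ as $\varepsilon\to0$, for every $B$.

Errors in the reward alone exclude $\theta>1$. Our main result settles all other cases, including the endpoints.

**Theorem 1.** *Let $0<\theta\le1$. There is a representation on $\mathcal X$ with exponent $\theta$ if and only if*
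$$\dim\mathcal X<1+2/\theta .$$

Thus the best exponent is $1$ in dimension at most two. In finite dimension $d\ge3$, the supremum is $2/(d-1)$ and is not attained. In infinite dimension, no positive exponent is possible.

**PMD in a World Model.** The planner for the upper bound is POWR, started from the uniform policy with a fixed step size $\eta>0$:
$$\pi_t=\operatorname{softmax}(\eta S_t),\qquad S_t=\sum_{i<t}\hat q_i,\qquad\hat q_i=(\mathsf{Id}-\gamma\hat{\mathsf T}\mathsf P_{\pi_i})^{-1}\hat r.\tag{1}$$
For ridge estimators, these steps are matrix computations [1, Prop. 3]. Since $\hat{\mathsf T}$ need not be a Markov operator, the existence of the inverses has to be proved. We abbreviate $\mathsf P_{\pi_t},q_{\pi_t},v_{\pi_t}$ to $\mathsf P_t,q_t,v_t$.

## 3. Limits of Operator World Models

We first identify the quantities through which model error enters planning. We then show that no feature map can keep them small.

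**Model Error as a Change of Reward.** The following result replaces [1, Lemma 8] in our analysis.

**Lemma 2.** *Let the MDP be well-specified and let $\pi$ be compatible. Then $\mathsf{Id}-\gamma\mathsf T\mathsf P_\pi$ is invertible on $\mathcal G$. Put $\mathsf R_\pi=\mathsf P_\pi(\mathsf{Id}-\gamma\mathsf T\mathsf P_\pi)^{-1}:\mathcal G\to\mathcal F$. If the model is $\varepsilon$-accurate and $\varepsilon\|\mathsf R_\pi\|\le1/2$, then $\mathsf{Id}-\gamma\hat{\mathsf T}\mathsf P_\pi$ is invertible and*
$$(\mathsf{Id}-\gamma\hat{\mathsf T}\mathsf P_\pi)^{-1}\hat r=(\mathsf{Id}-\gamma\mathsf T\mathsf P_\pi)^{-1}(r+e),\qquad\|e\|_{\mathcal G}\le2\varepsilon(1+\|v_\pi\|_{\mathcal F}).$$

**Perturbations That the Kernel Misses.** For a signed measure $m$, let $\|m\|_{\mathcal F^*}=\sup\{\int f\,dm:\|f\|_{\mathcal F}\le1\}$ be the norm of its mean embedding.

**Proposition 3.** *Let $d\ge2$ be an integer with $d\le\dim\mathcal X$, let $(\mathcal H,\mathcal F)$ be a representation, and let $\Phi:\mathbb R\to\mathbb R$ be continuous and not a polynomial. There are $f\in\mathcal H$, a zero $x_0$ of $f$, and signed measures $m_j$ with mass zero and total variation at most one, such that*
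$$\lim_{j\to\infty}\int\Phi(2^jf)\,dm_j>0,\qquad\|m_j\|_{\mathcal F^*}=o\big(2^{-j(d-1)/2}\big).$$

The measures oscillate across a thin neighborhood of the zero set of $f$. The proof combines two classical ideas. A projection argument going back to Nöbeling finds $d$ features that map $\mathcal X$ over a ball. The Radon transform on that ball then gains $(d-1)/2$ derivatives in $L^2$, whatever the kernel. Making the zero set of $f$ a decision boundary gives the lower bound.

**Theorem 4.** *Let $d\ge3$ be an integer with $d\le\dim\mathcal X$. For every representation there is a $B$ such that*
$$\lim_{\varepsilon\to0}\ \varepsilon^{-2/(d-1)}\,\omega_B(\varepsilon)=\infty .$$

The hard instances have a known reward and transitions that depend only on the action. The model given to the planner is itself an MDP. Theorem 4 limits what Hilbert–Schmidt accuracy can guarantee; it is not a sample complexity bound for algorithms that use the data in other ways. The proofs for this section are in Appendix A.

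## 4. Proposed Feature Maps

We now construct spaces that match this obstruction. For $z\in\mathbb R^{|\mathcal A|}$, let $\Lambda(z)=\langle\operatorname{softmax}(z),z\rangle$. Both maps act on functions state by state.

**Definition 2 (Stability).** An admissible space $\mathcal H$ is *$\kappa$-stable*, for $\kappa\ge1$, if:

- **(S1)** pointwise multiplication extends to a bounded map $\mathcal H\otimes\mathcal H\to\mathcal H$;
- **(S2)** $\|\operatorname{softmax}(g)\|_{\mathcal G}+\|\Lambda(g)\|_{\mathcal H}\le C(1+\|g\|_{\mathcal G})^\kappa$ for all $g\in\mathcal G$.

It is *greedy-stable* if it is $1$-stable and, for all $f,h\in\mathcal H$,

- **(S3)** $\||f|\|_{\mathcal H}\le C\|f\|_{\mathcal H}$ and $\|fh\|_{\mathcal H}\le C(\|f\|_\infty\|h\|_{\mathcal H}+\|f\|_{\mathcal H}\|h\|_\infty)$.

Since $1\in\mathcal H$, (S1) says that the function space $\mathcal F=\mathcal H\otimes\mathcal H$ of [1] equals $\mathcal H$, with an equivalent norm. By the Stone–Weierstrass theorem, a stable space is dense in $C(\mathcal X)$, so its kernel is universal.

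**Construction.** Let $d\ge1$ be an integer with $\dim\mathcal X\le d$. A theorem of Hurewicz [15] gives a continuous map from $\mathcal X$ into a $d$-cube with totally disconnected fibers. We regard it as a map $u$ into the torus $\mathbb T^d$. In Appendix B we distinguish the points of each fiber by signs $b_k:\mathcal X\to\{\pm1\}$, in the manner of Pasynkov's partial products [16]. This gives a map
$$\iota=(u,b_1,b_2,\dots):\mathcal X\to\Gamma=\mathbb T^d\times\{\pm1\}^{\mathbb N},$$
which is generally discontinuous.

The characters of the compact group $\Gamma$ are indexed by $n\in\mathbb Z^d$ and finite sets $D\subset\mathbb N=\{1,2,\dots\}$. For $s>d/2$ and a large constant $L$, let $W$ consist of the real functions with
$$\|F\|_W^2=\sum_{n,D}\lambda(n,D)|\hat F(n,D)|^2<\infty,\qquad\lambda(n,D)=1+\sum_{i\le d}|n_i|^{2s}+\sum_{k\in D}L^k.$$
We keep the functions that are continuous on the state space:
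$$\mathcal H_s=\{F\circ\iota:F\in W\}\cap C(\mathcal X),\qquad\|f\|_{\mathcal H_s}=\min\{\|F\|_W:F\circ\iota=f\}.\tag{2}$$
The sign coordinates enter the norm only through first differences, which Lipschitz nonlinearities preserve up to a constant. Hence only the $d$ torus coordinates affect the growth exponent.

**Theorem 5.** *Let $\kappa\ge1$.*

1. *If $\dim\mathcal X<2\kappa+1$, then $\mathcal X$ carries a $\kappa$-stable space of the form (2). For $\kappa=1$, this space is greedy-stable.*
2. *If $\dim\mathcal X\ge2\kappa+1$, then no representation satisfies $\|\operatorname{softmax}(g)_a\|_{\mathcal F}\le C(1+\|g\|_{\mathcal G})^\kappa$ for all $g$ and $a$.*

When $\mathcal X\subset\mathbb R^d$, the sign coordinates can be dropped and (2) becomes a restricted Sobolev space. On Euclidean domains, the Sobolev spaces proposed in [1] therefore already achieve every possible growth exponent $\kappa\ge1$. On a space such as the Menger sponge, which has dimension one but does not embed in the plane, the sign coordinates give $\kappa=1$.

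## 5. Theoretical Analysis

In this section $\mathcal H$ is stable, $\mathcal F=\mathcal H$, and unlabelled norms are those of $\mathcal H$ or $\mathcal G$. We first bound the PMD error in uniform norm. We then use that bound to control the Hilbert norms in Lemma 2. The proofs are in Appendix C.

**Two Settings.** We consider a well-specified MDP in one of the following cases.

- **(I)** $\mathcal H$ is greedy-stable. We set $\kappa=\theta=1$.
- **(II)** $\mathcal H$ is $\kappa$-stable and, for some $\beta>\kappa/2$ and $\zeta=1/(1+2\beta)$,
$$\|\mathsf Tf\|\le M\|f\|_\infty^{1-\zeta}\|f\|^\zeta\qquad(f\in\mathcal H).\tag{3}$$
We set $\theta=1/\kappa-1/(2\beta)$.

Inequality (3) follows from the source condition [1, Asm. 2] with parameter $\beta$. In case (I), compactness of $\mathsf T$ alone gives, for every $\delta>0$, a constant $C_\delta$ such that
$$\|\mathsf Tf\|\le\delta\|f\|+C_\delta\|f\|_\infty.\tag{4}$$
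The constants below depend on the MDP only through an upper bound on $\|r\|$ and the constants in (4) or (3), respectively.

**The Last Iterate Converges.** The next lemma adapts the regret argument of [18, 19]. Its last-iterate conclusion uses the softmax form of the policy and needs no monotonicity inside the learned model.

**Lemma 6.** *Let $\pi_i=\operatorname{softmax}(\eta\sum_{j<i}\hat q_j)$ for bounded measurable functions $\hat q_j$. If $t\ge1$ and $\sum_{i<t}\|\hat q_i-q_i\|_\infty\le b$, then*
$$\Big\|\sum_{i<t}(v_*-v_i)\Big\|_\infty\le C,\qquad\|v_*-v_t\|_\infty\le C/t,$$
*where $C$ depends only on $b,\gamma,\eta,|\mathcal A|$ and an upper bound on $\|r\|_\infty$.*

**Values Grow More Slowly Than Policies.** A softmax policy changes rapidly where its leading actions have nearly equal scores. Along PMD, these actions also have nearly equal values. This cancellation saves one power of the number of iterations.

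**Proposition 7.** *Assume (I) or (II). Let $N\ge1$ and $0\le t\le N$. Suppose that $\pi_0,\dots,\pi_t$ are generated as in Lemma 6 from*
$$\hat q_i=(\mathsf{Id}-\gamma\mathsf T\mathsf P_i)^{-1}(r+e_i),\qquad\|e_i\|\le1/N\quad(i<t).$$
*Then these policies are compatible, and $\|\mathsf R_{\pi_t}\|+N\|v_t\|\le CN^{1/\theta}$.*

**POWR Attains the Exponent.** Lemma 2 and Proposition 7 can now be applied alternately, one iteration at a time.

**Theorem 8.** *Assume (I) or (II). There are $c,C>0$ such that, for every $\varepsilon$-accurate model and every integer $1\le N\le c\,\varepsilon^{-\theta}$, the first $N$ iterations of (1) are well defined and*
$$\|v_*-v_N\|_\infty\le C/N.$$
*In particular, stopping at $N=\lfloor c\,\varepsilon^{-\theta}\rfloor$ gives $J_*-J(\pi_N)=O(\varepsilon^\theta)$.*

The statement is deterministic, so it applies on any event where the ridge estimators are accurate. A learning rate $n^{-\alpha}$ from [3, 4] yields a loss $O(n^{-\alpha\theta})$. In case (I), this recovers the rate stated in [1, Thm. 9] for the stopped algorithm, on any compact state space of dimension at most two. Theorem 1 follows from Theorems 4, 5 and 8 by absorbing the source condition into the choice of $\mathcal G$. The linear case has several equivalent forms.

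**Corollary 9.** *The following are equivalent.*

1. *$\dim\mathcal X\le2$.*
2. *Some admissible RKHS on $\mathcal X$ is closed under pointwise maximum.*
3. *In some representation, exact PMD satisfies $\sup_t\|v_t\|_{\mathcal F}<\infty$ for every well-specified MDP.*
4. *Some representation has exponent $1$.*

*When these hold, the kernel in (2) of this list can be chosen universal.*

The proof also shows that, in dimension at least three, no representation has $\max_a g(\cdot,a)\in\mathcal F$ for all $g$ in a ball of $\mathcal G$ about the origin. This restricts closure assumptions of the kind used in [5].

## 6. Conclusions and Future Work

The best exponent relating the error of an operator world model to the loss in return is a topological invariant of the state space. A suitable representation removes any dependence of this exponent on the metric or the ambient dimension. No continuous representation that distinguishes all states removes the dependence on covering dimension.

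Three questions remain. First, Theorem 8 loses $1/(2\beta)$ in case (II), and we have not determined the best exponent for $\mathcal F=\mathcal H$ at a fixed $\beta$ on a general compact space. Second, we make no claim about POWR beyond the stopping time. Third, our feature maps rely on an existence theorem from dimension theory, and learning them from trajectories is a separate problem.

# Appendix

- Appendix A proves the perturbation lemma and the lower bounds.
- Appendix B constructs the stable spaces.
- Appendix C analyzes POWR and completes the proofs of Theorem 1 and Corollary 9.

The constant $C$ may change from line to line.

## A. Operator Results and Lower Bounds

### A.1 Proof of Lemma 2

The operator $\mathsf T\mathsf P_\pi$ is compact on $\mathcal G$. Moreover, $\mathsf{Id}-\gamma\mathsf T\mathsf P_\pi$ is injective, because $\gamma\mathsf T\mathsf P_\pi$ contracts the uniform norm. The Fredholm alternative gives invertibility on $\mathcal G$, and the inverse agrees with the one on bounded functions.

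With $\mathsf E=\hat{\mathsf T}-\mathsf T|_{\mathcal F}$, we have
$$\mathsf{Id}-\gamma\hat{\mathsf T}\mathsf P_\pi=(\mathsf{Id}-\gamma\mathsf E\mathsf R_\pi)(\mathsf{Id}-\gamma\mathsf T\mathsf P_\pi).$$
The first factor has an inverse of norm at most $2$. Since $\mathsf R_\pi r=v_\pi$, the claim holds with
$$e=(\mathsf{Id}-\gamma\mathsf E\mathsf R_\pi)^{-1}(\hat r-r+\gamma\mathsf Ev_\pi).\qquad\square$$

### A.2 Proof of Proposition 3

We use two facts from [20, Ch. 1]. The set of points of $\mathbb R^n$ with at most $d-1$ rational coordinates has dimension at most $d-1$. Also, a compact metric space has dimension at most $d-1$ if it maps continuously, with fibers of arbitrarily small diameter, to compact metric spaces of dimension at most $d-1$.

**Step 1: features that cover a ball.** Let $(f_i)$ be dense in $\mathcal H$, which is separable. We claim that some $d$-tuple $f_I=(f_i)_{i\in I}$ maps $\mathcal X$ onto a set with nonempty interior.

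Otherwise, each compact set $f_I(\mathcal X)$ is nowhere dense. For $n\ge d$, Baire's theorem then gives $z\in\mathbb R^n$ such that $z_I\notin f_I(\mathcal X)-\mathbb Q^d$ for every $d$-element set $I\subset\{1,\dots,n\}$. Every point in the image of $(f_1,\dots,f_n)-z$ has at most $d-1$ rational coordinates. The $f_i$ separate points, so by compactness the largest fiber diameter tends to zero as $n\to\infty$. Hence $\dim\mathcal X\le d-1$, a contradiction.

After an affine change, we obtain $u\in\mathcal H^d$ whose image contains the closed unit ball $\mathbb B$. A continuous surjection between compact metric spaces has a Borel right inverse. We may therefore fix a Borel map $\xi:\mathbb B\to\mathcal X$ with $u(\xi(y))=y$.

**Step 2: averaging over hyperplanes.** Subtracting a constant, assume $\Phi(0)=0$. Since $\Phi$ is not a polynomial, its $d$-th distributional derivative is nonzero. Thus there is $h=h_0^{(d)}$, with $h_0\in C_c^\infty(\mathbb R)$, such that $\int\Phi h>0$. The bound $|\hat h(\rho)|\le C\min(1,|\rho|^d)$ gives
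$$\sum_{j\ge0}2^{j(d-1)}|\hat h(2^{-j}\rho)|^2\le C|\rho|^{d-1}.$$

Let $\varphi$ be the canonical feature map of $\mathcal F$. Define $G(y)=(\varphi(\xi(y)),1)\in\mathcal F\oplus\mathbb R$ on $\mathbb B$, and $G=0$ elsewhere. For $w\in\mathbb S^{d-1}$ and $c\in\mathbb R$, set
$$U_j(w,c)=\int2^jh\big(2^j(w\cdot y-c)\big)G(y)\,dy.$$
Its Fourier transform in $c$ is $\hat h(-2^{-j}\rho)\hat G(\rho w)$. Plancherel's theorem for Hilbert-valued functions and polar coordinates give
$$\sum_j2^{j(d-1)}\iint\|U_j\|^2\,dc\,dw\le C\iint|\rho|^{d-1}\|\hat G(\rho w)\|^2\,d\rho\,dw\le C\|G\|_{L^2}^2<\infty.$$
Hence there is a pair $(w,c)$ with $|c|<1$ and $\|U_j(w,c)\|=o(2^{-j(d-1)/2})$.

**Step 3: the measures.** Put $f=w\cdot u-c$ and $x_0=\xi(cw)$, so that $f(x_0)=0$. Let $\tilde m_j$ be the image under $\xi$ of the measure $2^jh(2^j(w\cdot y-c))\,dy$ on $\mathbb B$, and set
$$m_j=\tilde m_j-\tilde m_j(\mathcal X)\,\delta_{x_0}.$$
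The two components of $U_j(w,c)$ are the mean embedding and the mass of $\tilde m_j$. This gives the required bound on $\|m_j\|_{\mathcal F^*}$.

Let $\operatorname{vol}(z)$ be the $(d-1)$-volume of $\mathbb B\cap\{w\cdot y=z\}$. The total variation of $m_j$ is at most $2\|h\|_{L^1}\operatorname{vol}(0)$, which is at most one after rescaling $h$. Finally,
$$\int\Phi(2^jf)\,dm_j=\int\Phi(z)h(z)\operatorname{vol}(c+2^{-j}z)\,dz\ \longrightarrow\ \operatorname{vol}(c)\int\Phi h>0.\qquad\square$$

### A.3 Proof of Theorem 4

Apply Proposition 3 with $\Phi(z)=|z|$. There is $c_0>0$ such that $\Delta_j=\int|f|\,dm_j\ge c_02^{-j}$ for large $j$. The positive and negative parts $m_j^\pm$ have equal mass, at most $1/2$. Complete them to probability measures $\mu^\pm$ by adding an atom at $x_0$. Then $\mu^+-\mu^-=m_j$ and $\mu^\pm(\{x_0\})\ge1/2$.

Fix a surjection $\operatorname{sg}:\mathcal A\to\{\pm1\}$. Define two MDPs by
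$$r(x,a)=\|f\|_\infty+\operatorname{sg}(a)f(x),\qquad\tau^\pm(\cdot|x,a)=\mu^{\pm\operatorname{sg}(a)}.$$
Since $1\in\mathcal H$ and the kernel of $\mathcal F$ is bounded, both belong to $\mathcal M_B$ for a $B$ independent of $j$. Moreover,
$$\varepsilon_j:=\|\mathsf T^+-\mathsf T^-\|_{\mathsf{HS}}=|\mathcal A|^{1/2}\|1\|_{\mathcal H}\|m_j\|_{\mathcal F^*}=o(2^{-j(d-1)/2}).$$
For $\varepsilon\ge\varepsilon_j$, the model $(\mathsf T^+,r)$ is $\varepsilon$-accurate for both MDPs.

The transitions do not depend on $x$. Hence $q_*^\pm(x,a)=c^\pm+\operatorname{sg}(a)(f(x)+b^\pm)$ and $v_*^\pm=c^\pm+|f+b^\pm|$ for constants $c^\pm,b^\pm$. The Bellman equation gives
$$\pm b^\pm=\frac\gamma2\int|f+b^\pm|\,dm_j\ge\frac{\gamma\Delta_j}2-\frac{|b^\pm|}2.$$
It follows that $\pm b^\pm\ge\gamma\Delta_j/3$. Thus the two MDPs prefer opposite signs at $x_0$, each with an action gap of at least $2\gamma\Delta_j/3$.

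Any policy chooses the wrong sign at $x_0$ with probability at least $1/2$ in one of the two MDPs. The state at time one is $x_0$ with probability at least $1/2$. In that MDP,
$$J_*-J(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\big(v_*(X_t)-q_*(X_t,A_t)\big)\ge\gamma^2\Delta_j/6.$$

Fix any $K>0$. For small $\varepsilon$, choose $j$ with $K\varepsilon^{2/(d-1)}\le2^{-j}<2K\varepsilon^{2/(d-1)}$. Then $\varepsilon_j=o(\varepsilon)$, so eventually $\omega_B(\varepsilon)\ge c_0\gamma^2K\varepsilon^{2/(d-1)}/6$. Since $K$ is arbitrary, the theorem follows. $\square$

## B. Stable Spaces

### B.1 Composition on the Circle

We use three published results about $H^s=H^s(\mathbb T)$, for $s>1/2$.

**(a) Moser estimates** [21, Ch. 13]. We have $\|gh\|_{H^s}\le C(\|g\|_\infty\|h\|_{H^s}+\|g\|_{H^s}\|h\|_\infty)$. For smooth $\Psi$ and vector-valued $g$, we have $\|\Psi(g)\|_{H^s}\le C(1+\|g\|_{H^s})$. The latter constant depends on a bound for $\|g\|_\infty$ and, linearly, on bounds for finitely many derivatives of $\Psi$ on a corresponding ball.

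**(b) The Bourdaud–Meyer theorem** [13]. If $s<3/2$, then $\||g|\|_{H^s}\le C\|g\|_{H^s}$. The periodic version follows from the one on $\mathbb R$ by a nonnegative partition of unity.

**(c) Local approximation** [22, §§3.5, 5.2]. Put $p=2s-1$ and regard $g$ as a $1$-periodic function. Let $E_I(g)$ be its uniform distance, on the concentric triple $3I$, from the polynomials of degree at most $\lfloor s\rfloor$. Then
$$\|g\|_{H^s}^2\asymp\|g\|_\infty^2+\sum_{I\subset[0,1]\text{ dyadic}}|I|^{-p}E_I(g)^2.$$
The analogous equivalence holds on a fixed bounded interval, with $3I$ intersected with that interval.

The next estimate, and the use of the $p$-variation of $g'$ in its proof, belong to the composition theory of Bourdaud, Moussai and Sickel [14]. We prove the form that we need.

**Lemma B.1.** *Let $s>3/2$ and let $\Phi'$ be a Schwartz function. Then*
$$\|\Phi(g)\|_{H^s}^2\le C(1+\|g\|_\infty)^{2s-3}(1+\|g\|_{H^s}^2).$$

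*Proof.* Here $p>2$. For dyadic $K\subset[0,1]$, put
$$\mathcal E_K=\sum_{I\subset3K,\ |I|\le|K|}|I|^{-p}E_I(g)^2,$$
where $I$ runs over dyadic intervals of $\mathbb R$. Let $g_K$ be $g|_{3K}$ rescaled to $[0,3]$. By (c), for every constant $z$,
$$\|g_K-z\|_{H^s(0,3)}^2\le C\big(\|g_K-z\|_\infty^2+|K|^p\mathcal E_K\big).\tag{5}$$

*Counting heavy intervals.* Call $K$ *$M$-heavy* if $|K|^p\mathcal E_K>M^2$. There are finitely many such intervals. Scan them in order of increasing length, and keep one whenever its triple misses the triples already kept. The triple of every heavy interval then meets the triple of a kept interval of no greater length. Each kept interval accounts in this way for boundedly many intervals of each length. Summing a geometric series gives
$$\sum_{K\ M\text{-heavy}}|K|^{-p}\le C\sum_{K\text{ kept}}|K|^{-p}\le CM^{-2}\sum_{K\text{ kept}}\mathcal E_K\le CM^{-2}\|g\|_{H^s}^2.\tag{6}$$

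*Variation of the derivative.* Let $V_p=\sup\sum_i|g'(x_{i+1})-g'(x_i)|^p$, over increasing sequences in $[0,1]$. Take $M=1+\|g\|_\infty$. The maximal dyadic intervals that are not $M$-heavy partition $[0,1]$. Each is $[0,1]$ or has a heavy parent, so (6) gives $\sum_K|K|^{-p}\le1+CM^{-2}\|g\|_{H^s}^2$. By (5), each satisfies $\|g_K\|_{H^s}\le CM$.

Choose $1/2<s'<\min(1,s-1)$. On a bounded interval, Morrey's inequality bounds $|h(x)-h(y)|^2$ by a constant times the squared Slobodeckij $H^{s'}$ seminorm of $h$ on $[x,y]$. These squared seminorms are superadditive over disjoint intervals. Applying this to $h=g_K'$, and using the Sobolev embedding, shows that the $2$-variation and the supremum of $|g'|$ on $K$ are both at most $CM/|K|$; the same bound holds for the $2$-variation of $g'$ itself. Each $K$ contains endpoints of at most two increments that leave it. Therefore
$$V_p\le C\sum_K(M/|K|)^p\le CM^{p-2}(1+\|g\|_{H^s}^2),\tag{7}$$
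where we used $M\le C(1+\|g\|_{H^s})$.

*Composition.* Put $w(z)=(1+z^2)^{-1}$ and $w_I=\sup_{3I}w(g)$. For every $I$,
$$E_I(\Phi(g))\le\int_{g(3I)}|\Phi'|\le Cw_I.$$
Call $K$ *good* if it is not $1$-heavy and $g$ oscillates by at most $1$ on $3K$. All sufficiently short intervals are good. For good $K$ and $z\in g(3K)$, (5) and (a) give $\|\Phi(g_K)-\Phi(z)\|_{H^s}\le Cw(z)$. By (c),
$$\sum_{I\subset K}|I|^{-p}E_I(\Phi(g))^2\le Cw_K|K|^{-p}.$$
Every maximal good interval is $[0,1]$ or has a parent that is not good. Hence
$$\|\Phi(g)\|_{H^s}^2\le C+C\sum_{I\text{ not good}}w_I|I|^{-p}.$$

The heavy intervals contribute at most $C\|g\|_{H^s}^2$, by (6). For each remaining $I$, the range $g(3I)$ contains a band $[k/2,(k+1)/2]$, $k\in\mathbb Z$, with $w_I\le Cw(k/2)$. Thus $3I$ contains a *crossing* of this band, meaning a component of $\{k/2<g<(k+1)/2\}$ whose endpoints have different values.

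For a crossing of length $\ell$, the sum of $|I|^{-p}$ over the triples containing it is at most $C\ell^{-p}$. Each crossing contains a point where $g'=\pm1/(2\ell)$, and these signs alternate along consecutive crossings of the same band. By periodicity, the crossings of one band in $[-1,2]$ therefore satisfy $\sum\ell^{-p}\le CV_p$. Since $\sum_kw(k/2)<\infty$, the remaining intervals contribute at most $CV_p$. Now apply (7). $\square$

### B.2 Proof of Theorem 5

For part 2, apply Proposition 3 with $d=\lceil2\kappa+1\rceil$ and $\Phi(z)=e^z/(e^z+|\mathcal A|-1)$. The function $\Phi(2^jf)$ is a component of $\operatorname{softmax}(2^jf,0,\dots,0)$. The proposed bound would give
$$\int\Phi(2^jf)\,dm_j=o\big(2^{j\kappa-j(d-1)/2}\big)=o(1),$$
a contradiction.

For part 1, take $(d,s)=(2,5/4)$ if $\kappa=1$. Otherwise take $d=\max(1,\dim\mathcal X)$ and $s=\kappa+1/2$. In both cases $s>d/2$.

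**The space $W$.** Choose $\alpha\in(0,1)$ with $2s(1-\alpha)>d$, and put $L=4^{1/\alpha}$. With $\max\emptyset=0$,
$$\lambda(n,D)\ge\Big(1+\sum_i|n_i|^{2s}\Big)^{1-\alpha}4^{\max D}.$$
There are $2^{k-1}$ sets with maximum $k$, so $\sum\lambda^{-1}<\infty$. Hence $W$ is an RKHS with a continuous kernel $k_W$.

On the dual group, $\lambda(\xi+\xi')\le C(\lambda(\xi)+\lambda(\xi'))$. It follows that
$$\frac1{\lambda(\xi)\lambda(\xi')}\le\frac C{\lambda(\xi+\xi')}\Big(\frac1{\lambda(\xi)}+\frac1{\lambda(\xi')}\Big).$$
Summing gives the subconvolutivity condition $\lambda^{-1}*\lambda^{-1}\le C\lambda^{-1}$ used in [17]. It says that $Ck_W-k_W^2$ is positive definite. Thus multiplication is bounded from $W\otimes W$ to $W$.

**The signs.** Suppose $x\ne x'$ and $u(x)=u(x')=y$. The compact, totally disconnected fiber $u^{-1}(y)$ splits into two disjoint compact sets, containing $x$ and $x'$ respectively. Enclose them in disjoint open sets $O,O'\subset\mathcal X$. The compact set $u(\mathcal X\setminus(O\cup O'))$ misses $y$. Choose a smooth $\chi$ on $\mathbb T^d$, supported away from this set, with $\chi(y)=1$.

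Put $b=1$ on $O$ and $b=-1$ elsewhere. The function $(\chi\circ u)b$ is continuous on each of the open sets $O$, $O'$ and $\{u\notin\operatorname{supp}\chi\}$, which cover $\mathcal X$. It separates $x$ from $x'$. The pairs separated by a continuous function form an open subset of $\mathcal X^2$. By second countability, countably many functions $(\chi_k\circ u)b_k$ separate all pairs that $u$ does not. These $b_k$ define $\iota$; if there are finitely many, we append constant signs.

**Admissibility and (S1).** The set $W_0=\{F\in W:F\circ\iota\in C(\mathcal X)\}$ is a closed subspace. Let $\Pi$ be the orthogonal projection onto it. Then (2) is the RKHS of the feature map $x\mapsto\Pi k_W(\cdot,\iota(x))$. This map is weakly continuous by the definition of $W_0$. Its range is relatively compact because $\Gamma$ is compact, so it is continuous in norm.

The space $\mathcal H_s$ contains all smooth functions of $u$ and all $(\chi_k\circ u)b_k$. It is therefore admissible. Minimal-norm extension is a linear isometry from $\mathcal H_s$ to $W$. Lifting a finite tensor through this isometry and multiplying in $W$ proves (S1).

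**Transfer of the estimates.** Let $F^{(k)}$ denote $F$ with the $k$-th sign flipped. For $z\in\Gamma$, let $F_{i,z}$ be the restriction of $F$ to the $i$-th coordinate circle through $z$. Parseval's identity gives
$$\|F\|_W^2\asymp\sum_{i\le d}\int_\Gamma\|F_{i,z}\|_{H^s(\mathbb T)}^2\,dz+\sum_kL^k\|F-F^{(k)}\|_{L^2(\Gamma)}^2.$$
We apply (a), (b) and Lemma B.1 on each circle, and pointwise Lipschitz or product bounds to the differences. All three results then hold with $W$ in place of $H^s$, in their respective ranges of $s$. Continuous superpositions preserve continuity of $F\circ\iota$, so it suffices to prove (S2) in $W$.

**The case $\kappa=1$.** By (b), absolute values and finite maxima satisfy linear norm bounds. For Schwartz $\Phi$, the identity $\Phi(z)=\frac12\int|z-c|\Phi''(c)\,dc$ gives $\|\Phi(F)\|_W\le C(1+\|F\|_W)$.

Given $F=(F_a)$, put $G_a=F_a-\max_bF_b\le0$. Then
$$\operatorname{softmax}(F)_a=\frac{e^{G_a}}{\sum_be^{G_b}},\qquad\Lambda(F)=\max_bF_b+\frac{\sum_aG_ae^{G_a}}{\sum_be^{G_b}}.$$
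On $(-\infty,0]$, both $e^z$ and $ze^z$ agree with Schwartz functions. The denominators lie in $[1,|\mathcal A|]$, so (a) gives (S2).

The first part of (S3) is (b). For the second, truncate a minimal extension of $f$ at $\pm\|f\|_\infty$. By (b), this is an extension of norm at most $C\|f\|$ and uniform norm at most $\|f\|_\infty$. Do the same for $h$ and apply the product estimate in (a).

**The case $\kappa>1$.** Call $\Theta:\mathbb R^{|\mathcal A|}\to\mathbb R$ *controlled* if it is bounded and $\|\Theta(F)\|_W\le C(1+\|F\|)^\kappa$ for all $F\in W^{|\mathcal A|}$. By Lemma B.1, $\Phi(z_a-z_b)$ is controlled whenever $\Phi'$ is Schwartz. By (a), a function of finitely many controlled functions is controlled, provided it is smooth near the closure of their range.

Let $\sigma$ be the logistic function and $\sigma_{ab}=\sigma(z_a-z_b)$. Since $\sigma_{ac}=e^{z_a-z_c}\sigma_{ca}$,
$$n_a:=\sum_c\sigma_{ac}\prod_{b\ne a}\sigma_{cb}=e^{z_a}\sum_ce^{-z_c}\prod_b\sigma_{cb}.$$
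If $z_a$ is maximal, the term $c=a$ shows that $n_a\ge2^{-|\mathcal A|}$. Hence $p_a(z):=\operatorname{softmax}(z)_a=n_a/\sum_bn_b$ is controlled.

Next, the function $\psi(y)=y\sigma(y)\sigma(-y/2)$ is Schwartz, and
$$\begin{aligned}\Theta(z):=\Lambda(z)-2\Lambda(z/2)&=\sum_{a\ne b}p_a(z)p_b(z/2)(z_a-z_b)\\&=\sum_{a\ne b}\psi(z_a-z_b)\,(p_a+p_b)(z)\,(p_a+p_b)(z/2).\end{aligned}$$
Thus $\Theta$ is controlled. Put $R=1+\|F\|$ and choose $k$ with $R\le2^k<2R$. Telescoping gives
$$\Lambda(F)=\sum_{j<k}2^j\Theta(2^{-j}F)+2^k\Lambda(2^{-k}F).$$
By (a), the last term has norm at most $CR$. The sum has norm at most $C\sum_j2^j(2^{-j}R)^\kappa\le CR^\kappa$, since $\kappa>1$. This proves (S2). $\square$

## C. POWR Convergence Rates

### C.1 The Smoothing Inequalities

Suppose that (4) fails for some $\delta$. Then there are unit vectors $f_n$ with $\|\mathsf Tf_n\|>\delta+n\|f_n\|_\infty$. They tend to zero uniformly, hence weakly in $\mathcal H$. Compactness gives $\mathsf Tf_n\to0$, a contradiction.

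For (3), let $\Sigma$ be the covariance operator of a probability measure $\mu$ on an RKHS, so that $\langle\Sigma g,g\rangle=\|g\|_{L^2(\mu)}^2$. Hölder's inequality in the spectral decomposition of $\Sigma$ gives, for $g=\Sigma^\beta h$,
$$\|g\|\le\|\Sigma^{1/2}g\|^{1-\zeta}\|h\|^\zeta\le\|g\|_\infty^{1-\zeta}\|h\|^\zeta.\tag{8}$$
Under the source condition, $g=\mathsf Tf$ has this form with $\|h\|\le C\|f\|$. Since $\|\mathsf Tf\|_\infty\le\|f\|_\infty$, (3) follows. By Young's inequality, (3) with any $\beta>0$ implies (4), with $C_\delta$ depending only on $\delta,M,\beta$.

### C.2 Proof of Lemma 6

The convex function $\ell(z)=\eta^{-1}\log\sum_ae^{\eta z_a}$ has gradient $\operatorname{softmax}(\eta z)$. Hence, pointwise,
$$\mathsf P_i\hat q_i\le\ell(S_{i+1})-\ell(S_i)\le\mathsf P_{i+1}\hat q_i.$$
It follows that $g_i:=(\mathsf P_{i+1}-\mathsf P_i)\hat q_i\ge0$, and that
$$\sum_{i<t}(\mathsf P_*-\mathsf P_{i+1})\hat q_i\le\max_aS_t-\ell(S_t)+\ell(0)\le\eta^{-1}\log|\mathcal A|.$$

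The performance difference identity reads
$$v_{\pi'}-v_\pi=(\mathsf{Id}-\gamma\mathsf P_{\pi'}\mathsf T)^{-1}(\mathsf P_{\pi'}-\mathsf P_\pi)q_\pi.$$
The inverse is positive, has uniform norm $1/(1-\gamma)$, and dominates the identity on nonnegative functions. Therefore
$$v_{i+1}-v_i\ge g_i-\frac{2\|\hat q_i-q_i\|_\infty}{1-\gamma}.$$
Summing gives $\sum_{i<t}g_i\le C$, and hence $\sum_{i<t}(\mathsf P_*-\mathsf P_i)q_i\le C$. The identity with $\pi'=\pi_*$ now yields $0\le\sum_{i<t}(v_*-v_i)\le C$.

Since $q_*-q_i=\gamma\mathsf T(v_*-v_i)$, we obtain $\|S_t-tq_*\|_\infty\le C$. Entropy is at most $\log|\mathcal A|$, so $\mathsf P_tS_t\ge\max_aS_t-\eta^{-1}\log|\mathcal A|$. Together these give $0\le v_*-\mathsf P_tq_*\le C/t$. To conclude, use
$$v_*-v_t=(\mathsf{Id}-\gamma\mathsf P_t\mathsf T)^{-1}(v_*-\mathsf P_tq_*).\qquad\square$$

### C.3 Proof of Proposition 7

Set $e_t=0$, define $\hat q_t$ accordingly, and put $\hat v_i=\mathsf P_i\hat q_i$. Thus $\hat v_t=v_t$. By induction, (S1), (S2) and Lemma 2 show that each $\pi_i$ is compatible and each $\hat q_i$ lies in $\mathcal G$. We have
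$$\hat q_i=r+e_i+\gamma\mathsf T\hat v_i,\qquad\|\hat q_i-q_i\|_\infty\le C/N,\qquad\|\hat v_i\|_\infty\le C.\tag{9}$$

For $1\le i\le t$, define
$$y_i=i\hat v_i-\sum_{j<i}\hat v_j,\qquad Y_i=i\hat q_i-S_i=ie_i-\sum_{j<i}e_j+\gamma\mathsf Ty_i.$$
Lemma 6 and (9) give $\|y_i\|_\infty+\|Y_i\|_\infty\le C$. The cancellation that we need is expressed by
$$i\hat v_i=\eta^{-1}\Lambda(\eta S_i)+\mathsf P_iY_i.\tag{10}$$
Let $Q=1+\max_{i\le t}\|\hat q_i\|$ and $V=1+\max_{i\le t}\|\hat v_i\|$, both finite. By (S2),
$$\|\pi_i\|+\|\Lambda(\eta S_i)\|\le C(iQ)^\kappa\qquad(1\le i\le t).\tag{11}$$
For $i=0$ the policy is uniform, so $\|\pi_0\|\le C$ and $\|\hat v_0\|\le CQ$.

To bound $\mathsf R_{\pi_t}$, take a unit vector $g\in\mathcal G$. Write $q=(\mathsf{Id}-\gamma\mathsf T\mathsf P_t)^{-1}g$ and $v=\mathsf P_tq$. Then $q=g+\gamma\mathsf Tv$ and $\|q\|_\infty+\|v\|_\infty\le C$.

**Case (I).** We have $\|Y_i\|\le2iQ$. By (S3) and (11),
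$$\|\mathsf P_iY_i\|\le C(\|\pi_i\|\|Y_i\|_\infty+\|Y_i\|)\le CiQ.$$
Thus (10) gives $V\le C_1Q$. On the other hand, (4) and (9) give $Q\le\delta V+C(1+C_\delta)$. Choosing $\delta=1/(2C_1)$ shows that $Q,V\le C$, and hence $\|\pi_t\|\le CN$.

Applying (S3) and (4) once more,
$$\|v\|\le C_2(\|q\|+\|\pi_t\|\|q\|_\infty)\le C_2\delta\|v\|+C(C_\delta+N).$$
With $\delta=1/(2C_2)$, this gives $\|\mathsf R_{\pi_t}\|\le CN$.

**Case (II).** Since $\|y_i\|\le2NV$, inequality (3) gives $\|Y_i\|\le C(NV)^\zeta$. With (9), it also gives $Q\le CV^\zeta$. Then (S1), (10) and (11) imply
$$V\le CN^{\kappa-1+\zeta}\,V^{(\kappa+1)\zeta}.$$
The assumption $\beta>\kappa/2$ means $(\kappa+1)\zeta<1$. Since $\theta=1/\kappa-\zeta/(1-\zeta)$,
$$\frac{\kappa-1+\zeta}{1-(\kappa+1)\zeta}=\frac1\theta-1.$$
Hence $V\le CN^{1/\theta-1}$, and (11) gives $\|\pi_t\|\le C(NV^\zeta)^\kappa\le CN^{(1-\zeta)/\theta}$. Finally,
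$$\|v\|\le C\|\pi_t\|\|q\|\le CN^{(1-\zeta)/\theta}(1+\|v\|^\zeta),$$
so $\|v\|\le CN^{1/\theta}$. $\square$

### C.4 Proof of Theorem 8

Let $C_0\ge1$ be the constant of Proposition 7, and put $c=(4C_0)^{-\theta}$. Then $\varepsilon C_0N^{1/\theta}\le1/4$, and in particular $\varepsilon\le1/(4N)$. We show by induction on $t\le N$ that $\hat q_t$ in (1) exists and has the form required in Proposition 7.

If this holds before time $t$, the proposition gives $\varepsilon\|\mathsf R_{\pi_t}\|\le1/4$ and $\varepsilon\|v_t\|\le1/(4N)$. By Lemma 2, $\hat q_t$ exists and corresponds to a reward perturbation with
$$\|e_t\|\le2\varepsilon(1+\|v_t\|)\le1/N.$$
This closes the induction. Consequently $\sum_{t<N}\|\hat q_t-q_t\|_\infty\le C$, and Lemma 6 applies. $\square$

### C.5 Proof of Theorem 1

If $\dim\mathcal X\ge1+2/\theta$, Theorem 4 with $d=\lceil1+2/\theta\rceil$ excludes the exponent $\theta$.

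Suppose now that $\dim\mathcal X<1+2/\theta$. If $\theta=1$, let $\mathcal H$ be greedy-stable and put $\beta=1$. Otherwise choose $1<\kappa<1/\theta$ with $\dim\mathcal X<2\kappa+1$, let $\mathcal H$ be $\kappa$-stable, and define $\beta$ by $\theta=1/\kappa-1/(2\beta)$. These spaces exist by Theorem 5.

Fix a probability measure $\mu$ of full support on $\mathcal X$. Give $\mathcal H$ the equivalent squared norm
$$\Big(\int f\,d\mu\Big)^2+\min_{c\in\mathbb R}\|f-c\|^2,$$
which preserves stability. The covariance operator $\Sigma$ of $\mu$ is injective and now satisfies $\Sigma1=1$. The space $\mathcal H'=\Sigma^\beta\mathcal H$, with norm $\|\Sigma^{-\beta}\cdot\|$, therefore contains the constants and is dense in $\mathcal H$. Its feature map is that of $\mathcal H$ followed by $\Sigma^\beta$, so it is admissible.

Consider the representation $(\mathcal H',\mathcal H)$. The inclusion $\mathcal H'\subset\mathcal H$ is bounded. Hence every MDP in its class $\mathcal M_B$ is well-specified for $(\mathcal H,\mathcal H)$, and its $\varepsilon$-accurate models are $C\varepsilon$-accurate there. By (8), these MDPs satisfy the inequalities (3) and (4) with constants uniform over $\mathcal M_B$. Theorem 8 gives $\omega_B(\varepsilon)=O(\varepsilon^\theta)$. $\square$

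### C.6 Proof of Corollary 9

Items 1 and 4 are equivalent by Theorem 1. If item 1 holds, take a greedy-stable space $\mathcal H=\mathcal F$, whose kernel is universal. Property (S3) gives item 2. Proposition 7, with all $e_i=0$, gives item 3.

Suppose instead that $\dim\mathcal X\ge3$, and fix any representation. Proposition 3, with $d=3$ and $\Phi(z)=|z|$, gives $f\in\mathcal H$ and measures of mass zero such that
$$\int|f|\,dm_j\ge c_02^{-j}\ \text{ for large }j,\qquad\|m_j\|_{\mathcal F^*}=o(2^{-j}).$$
Thus $|f|+c\notin\mathcal F$ for every constant $c$. Taking $\mathcal F=\mathcal H$ excludes item 2.

For item 3, use the reward of Appendix A.3 with $\tau(\cdot|x,a)=\delta_{x_0}$. This MDP is well-specified and has $v_*=|f|+c$ for some constant $c$. By Lemma 6, $v_t\to v_*$ uniformly. If $(v_t)$ were bounded in $\mathcal F$, weak compactness would give $v_*\in\mathcal F$, a contradiction. $\square$
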